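# A CRAMÉR-TYPE THEOREM FOR THE EMPIRICAL PROCESS OF LONG-RANGE DEPENDENT SUBORDINATED GAUSSIAN SEQUENCES

Claude

*Autonomous unpublished manuscript*

> Let $(X_j)$ be a stationary standard Gaussian sequence with covariances $r(l)=l^{-D}L(l)$, where $L$ is slowly varying. Let $G$ be measurable, and let the indicators $1\{G\le x\}$ have Hermite rank $m<1/D$. Dehling and Taqqu showed that the normalized two-parameter empirical process of the $G(X_j)$ has the same weak limit as its leading Hermite term. We strengthen this to an approximation in relative error. For every continuous seminorm that does not annihilate the limit, the probabilities that the process and its leading term exceed a level $y_N\to\infty$ are asymptotically equal, provided that $y_N=o(r(N)^{-m/6})$ and, when $m=1$, $y_N^2=o(Nr(N))$. If $L(l)=c+O(1/l)$ with $c>0$, the leading term can be replaced by the limit process. For no $m$ and $D$ can this zone be enlarged without restricting $G$ or the seminorm.

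*Key words and phrases.* Empirical process, long-range dependence, Hermite process, Cramér zone, reduction principle.

## 1. Introduction

For i.i.d. summands with an exponential moment, Cramér (1938) showed that the probability that the standardized sum exceeds $y$ is asymptotically equal to the normal tail as long as $y=o(N^{1/6})$. Results of this kind justify reading very small significance levels from a limit law. We prove the counterpart for the noncentral limit theorem of Dehling and Taqqu (1989), and we determine the zone in which it holds.

Let $(X_j)$ be a centered stationary Gaussian sequence whose covariances satisfy

$$r(0)=1,\qquad r(l)=l^{-D}L(l)\quad(l\ge1),\qquad 0<D<1,\tag{1.1}$$

with $L$ slowly varying and eventually positive. Let $G$ be measurable, let $F$ be the distribution function of $G(X_1)$, and let $F_N$ be the empirical distribution function of $G(X_1),\dots,G(X_N)$. Write $\xi$ for a standard normal variable, $H_q$ for the Hermite polynomials, and
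$$J_q(x)=E\,1\{G(\xi)\le x\}H_q(\xi).$$
The *Hermite rank* $m$ is the least $q\ge1$ with $J_q\not\equiv0$. We assume throughout that $mD<1$. Put

$$d_N=c_mNr(N)^{m/2},\qquad c_m^2=\frac{2\,m!}{(1-mD)(2-mD)},\qquad Z_{m,N}(t)=d_N^{-1}\sum_{j\le Nt}H_m(X_j).$$

By Taqqu (1975, 1979) and Dobrushin and Major (1979), $Z_{m,N}$ converges weakly in $D[0,1]$ to the Hermite process $Z_m$, which has continuous paths. We shall compare the three processes

$$R_N(x,t)=d_N^{-1}\sum_{j\le Nt}\big(1\{G(X_j)\le x\}-F(x)\big),$$
$$R_N^0(x,t)=\frac{J_m(x)}{m!}Z_{m,N}(t),\qquad R(x,t)=\frac{J_m(x)}{m!}Z_m(t).$$

They take values in $\mathbb D=D([-\infty,\infty]\times[0,1])$, which carries the sup-norm $\|\cdot\|$. Functionals on $\mathbb D$ are assumed measurable for the $\sigma$-field generated by the balls.

Theorem 1.1 of Dehling and Taqqu (1989) states that $R_N$ converges weakly to $R$. Equivalently, $Ee^{\Phi(R_N)}/Ee^{\Phi(R)}\to1$ for bounded Lipschitz $\Phi$. We insert a parameter $p$, which allows these expectations to be governed by events of probability $e^{-cp}$. The error will be measured by

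$$\eta_N(p)=\sqrt{p^3r(N)}+\max(1,p^{1-m/2})\,\sigma_N,$$
where
$$\sigma_N^2=\frac{v_{m+1}}{r(N)^m},\qquad v_z=\frac1N\sum_{|l|<N}|r(l)|^z .$$

By Karamata's theorem, $v_z\asymp r(N)^z$ if $zD<1$, $v_z=N^{-1+o(1)}$ if $zD=1$, and $v_z\asymp1/N$ if $zD>1$. Hence $\eta_N(p_N)\to0$ exactly when $p_N^3r(N)\to0$ and, if $m=1$, $p_N=o(Nr(N))$.

**THEOREM 1.1.** *Assume (1.1) and $mD<1$, and let $\Lambda\ge1$. There are constants $C$ and $N_0$, depending only on $\Lambda$, $m$ and the covariances, with the following property. Let $N\ge N_0$, $p\ge1$ and $\eta_N(p)\le\Lambda$. Let $\Phi:\mathbb D\to[-\Lambda,\Lambda]$ have Lipschitz constant at most $\Lambda$.*

(a) *We have*
$$\left|\log\frac{E\exp\{p\,\Phi(p^{-m/2}R_N)\}}{E\exp\{p\,\Phi(p^{-m/2}R_N^0)\}}\right|\le C\eta_N(p).\tag{1.2}$$

(b) *The same bound holds with $R$ in place of $R_N^0$ if, in addition,*
$$L(l)=c+O(1/l)\quad\text{for some }c>0.\tag{1.3}$$

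The case $p=1$ of (a), together with the convergence of $Z_{m,N}$, gives the theorem of Dehling and Taqqu under their own hypotheses. Letting $p$ grow gives the following.

**THEOREM 1.2.** *Assume (1.1) and $mD<1$. Let $\Psi$ be a continuous seminorm on $\mathbb D$ with $P(\Psi(R)>0)>0$. Let $y_N\to\infty$ satisfy*
$$y_N=o\big(r(N)^{-m/6}\big)\qquad\text{and, if }m=1,\qquad y_N^2=o(Nr(N)).\tag{1.4}$$
*Then*
$$\frac{P(\Psi(R_N)>y_N)}{P(\Psi(R_N^0)>y_N)}\to1.\tag{1.5}$$
*Under (1.3), the denominator may be replaced by $P(\Psi(R)>y_N)$.*

For $m=1$, the first condition in (1.4) is Cramér's condition for the effective sample size $1/r(N)$. The second is the stronger one when $D>3/4$. Neither can be relaxed. Write $s_N^2=\operatorname{Var}(X_1+\dots+X_N)$.

**THEOREM 1.3.** *Assume (1.1) and $mD<1$.*

(a) *Let $m=1$ and $J_1(x)\ne0$. Suppose that $y_N\to\infty$, $y_N^3r(N)^{1/2}\to a<\infty$ and $y_N^2/(Nr(N))\to b<\infty$, possibly along a subsequence. Then, along it,*
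$$\frac{P\big(N|F_N(x)-F(x)|>|J_1(x)|s_Ny_N\big)}{P(|\xi|>y_N)}\to\cosh\Big(aK_D\frac{J_2(x)}{J_1(x)}\Big)\exp\Big(\frac{b\,\varsigma^2}{2c_1^2J_1(x)^2}\Big),$$
*where*
$$K_D=\frac{\int_0^1(t^{1-D}+(1-t)^{1-D})^2dt}{2c_1^3(1-D)^2},\qquad \varsigma^2=\sum_{q\ge2}\frac{J_q(x)^2}{q!}\sum_{l\in\mathbb Z}r(l)^q.$$
*The exponential factor is read as $1$ if $b=0$. The limit exceeds $1$ if $J_2(x)\neq0$ and $(a,b)\ne(0,0)$.*

(b) *Let $m\ge2$, and suppose that $J_{m+1}$ is not a multiple of $J_m$. For every $a>0$ there are two seminorms as in Theorem 1.2, and levels $y_N$ with $a\le y_Nr(N)^{m/6}\le2a$, such that the two ratios (1.5) differ by at least a positive constant for all large $N$.*

REMARK 1. Condition (1.3) holds for fractional Gaussian noise. Some condition on $L$ is needed if the limit law is to be used up to a level $N^\epsilon$. Indeed, for $m=1$ the seminorms $|z(x,1)|$ and $|z(x,1/2)|$ would then force $s_{2N}^2/s_N^2\to2^{2-D}$ at a polynomial rate. This is impossible if $L\to\infty$.

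REMARK 2. Functions $G$ as in Theorem 1.3(b) exist for every $m$. We use Liapounov's theorem, as in Example 3 of Dehling and Taqqu (1989). As $A$ runs through the subsets of a set $A_0$ of positive measure, the vector $(E1_A(\xi)H_q(\xi))_{1\le q\le m+1}$ covers a neighborhood of half its value at $A_0$. Choose $A_1$ for which only the $m$th entry is nonzero. Then choose $A_2\subset A_1^c$ for which the first $m-1$ entries vanish and the last does not. Let $G$ equal $1$ on $A_1$, $2$ on $A_2$ and $3$ elsewhere.

EXAMPLE 1. For $G(x)=x$ we have $m=1$ and $\sup|J_1|=(2\pi)^{-1/2}$. Under (1.1) alone, throughout the zone (1.4),
$$P\Big(\sqrt{2\pi}\,N\sup_x|F_N(x)-F(x)|>s_Ny_N\Big)\sim P(|\xi|>y_N).$$

EXAMPLE 2. For $G(x)=x^2$ we have $m=2$ and $\sup|J_2|/2=(2\pi e)^{-1/2}$. For fractional Gaussian noise with $D<1/2$, and for $y_N\to\infty$ with $y_N=o(N^{D/3})$,
$$P\Big(\sqrt{2\pi e}\,N\sup_x|F_N(x)-F(x)|>d_Ny_N\Big)\sim P(|Z_2(1)|>y_N).$$

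EXAMPLE 3. Theorem 1.2 also applies to the change-point seminorm $\sup_{x,t}|z(x,t)-tz(x,1)|$. It applies to the Cramér–von Mises seminorm $(\int z(x,1)^2dF(x))^{1/2}$ when $\int J_m^2\,dF>0$.

Dehling and Taqqu bound $P(\|R_N-R_N^0\|>\epsilon)$ by a negative power of $N$. Later work gives expansions for linear processes [Ho and Hsing (1996), Wu (2003)], weighted norms and function classes [Buchsteiner (2015, 2018)], and maximal inequalities of a fixed order [Milesis and Zheng (2026)]. These results do not control relative errors at stretched-exponentially small probabilities. The closest result that we know is in Section 2.5 of the arXiv version of Peligrad, Sang, Zhong and Wu (2014). It gives a tail ratio for a single functional of a long-memory linear process, such as $F_N(x)$ at a fixed $x$, with a normal limit and in a zone of logarithmic width. Their innovations need not be Gaussian. The tools that we borrow are credited where they are used.

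**Structure of the paper.** Section 2 deduces Theorem 1.2 from Theorem 1.1. Section 3 proves a uniform reduction principle under exponential changes of measure. Theorems 1.1 and 1.3 are proved in Sections 4 and 5.

From now on $N$ is large, $r=r(N)$, $k=m+1$ and $\theta=pr$. We write $\|\cdot\|_q$ for the norm of $L^q(P)$ and $|\cdot|$ for any Hilbert norm. For scalars or vectors $a_1,\dots,a_N$, put $[a]_z=(N^{-1}\sum_j|a_j|^z)^{1/z}$. The letters $c,C,\kappa$ denote positive constants that may change from line to line, and $\kappa$ depends only on $m$ and $D$.

We realize $X_j=\langle g,e_j\rangle$, where $g$ is standard Gaussian in $\mathcal H=\mathbb R^N$ and the $e_j$ are unit vectors. For $\tau\in\mathcal H^{\otimes n}$, let $I_n(\tau)$ be the associated Wick polynomial in $g$, so that $I_n(e_j^{\otimes n})=H_n(X_j)$. Hypercontractivity gives $\|I_n(\tau)\|_q\le C_nq^{n/2}|\tau|$; see Nualart (2006).

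We often use the following dyadic bound. If $q\ge\max(1,2/\kappa)$, then
$$\Big\|\sum_{j\in I}Y_j\Big\|_q\le K\Big(\frac{|I|}N\Big)^{\kappa}\ \text{for all intervals }I\quad\Longrightarrow\quad\Big\|\max_{n\le N}\Big|\sum_{j\le n}Y_j\Big|\Big\|_q\le C_\kappa K.\tag{1.6}$$
Indeed, $\{1,\dots,n\}$ is a union of dyadic intervals of different lengths, and the maximum over those of length $2^i$ has norm at most $K(2^i/N)^{\kappa-1/q}$.

## 2. Application to tail probabilities

Let $\Psi$ be as in Theorem 1.2. Put $\Psi_*(z)=\Psi(J_mz/m!)$ for $z\in D[0,1]$, and let
$$T=\Psi(R_N^0)=\Psi_*(Z_{m,N}).$$
This is a locally Lipschitz function of $g$. To pass from Theorem 1.1 to indicators, we must show that the tail of $T$ has no abrupt drops.

We have $Z_{m,N}(n/N)=I_m(\tau_n)$ with $\tau_n=d_N^{-1}\sum_{j\le n}e_j^{\otimes m}$. Since $v_m\le Cr^m$,
$$|\tau_n-\tau_{n'}|^2\le C|n-n'|/N.\tag{2.1}$$
Split $\{1,\dots,N\}$ into $d$ consecutive blocks of nearly equal length. Let $\bar e_j$ be the average of the $e_i$ over the block containing $j$, and let $\Pi$ be the orthogonal projection onto the span of these $d$ averages.

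**LEMMA 2.1.** *For every $\epsilon>0$ there is a $d$ such that, for large $N$,*
$$\frac1{N^2}\sum_{i,j}|\langle e_i-\bar e_i,e_j-\bar e_j\rangle|^m\le\epsilon r^m,\qquad\max_n|\tau_n-\Pi^{\otimes m}\tau_n|\le\epsilon .$$

PROOF. By the uniform convergence theorem and Potter's bounds [Bingham, Goldie and Teugels (1987)], the kernel $r(\lceil Ns\rceil-\lceil Nt\rceil)/r$ converges to $|s-t|^{-D}$ in $L^m([0,1]^2)$. The limit can be approximated by continuous functions, and block averaging is a contraction. So the three kernels
$$\langle e_i,e_j\rangle/r,\qquad\langle e_i,\bar e_j\rangle/r,\qquad\langle\bar e_i,\bar e_j\rangle/r$$
are arbitrarily close in $L^m$ when $d$, and then $N$, is large. This gives the first assertion. It also gives the second, because
$$\Big|\tau_n-d_N^{-1}\sum_{j\le n}\bar e_j^{\otimes m}\Big|^2=d_N^{-2}\sum_{i,j\le n}\big(\langle e_i,e_j\rangle^m-2\langle e_i,\bar e_j\rangle^m+\langle\bar e_i,\bar e_j\rangle^m\big).\qquad\square$$

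Let $y=y_N\to\infty$ and $p=y^{2/m}$. For $K\geq1$, put
$$\varphi_z(w)=\min\{1,e^{Kp(w-z)/y}\},\qquad\omega(z)=E\varphi_z(T).$$

**LEMMA 2.2.** *There are constants $M_0$ and $C_0$ such that, for every $K\ge2M_0+2$ and all sufficiently large $N$,*
$$P(T>2y)\ge e^{-M_0p},\tag{2.2}$$
$$-\omega'(z)\le C_0(p/y)\,\omega(z)\quad\text{for almost every }z\in[y,2y].\tag{2.3}$$

PROOF. *The lower bound.* By (2.1), hypercontractivity and (1.6), $\|T\|_q\le Cq^{m/2}$. The increment of $\tau_n-\Pi^{\otimes m}\tau_n$ over an interval $I$ has norm at most $C\epsilon^{1/2}(|I|/N)^{1/4}$. Hence $\bar Z(t)=I_m(\Pi^{\otimes m}\tau_{[Nt]})$ satisfies $E\Psi_*(Z_{m,N}-\bar Z)\le C\epsilon^{1/2}$. Weak convergence gives $\liminf ET>0$, so $E\Psi_*(\bar Z)\ge c$ for a fixed small $\epsilon$.

Expand $\bar Z$ in an orthonormal basis of the range of $\Pi$. There are at most $d^m$ terms. By polarization, there is a unit vector $h$ such that $z_h(t)=\langle\tau_{[Nt]},h^{\otimes m}\rangle$ satisfies $\Psi_*(z_h)\ge c$. Since
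$$E[Z_{m,N}\mid\langle g,h\rangle]=z_hH_m(\langle g,h\rangle),$$
Jensen's inequality gives $\|T\|_q\ge cq^{m/2}$. The Paley–Zygmund inequality for $T^q$ now gives $P(T>cq^{m/2})\ge e^{-Cq}$, and (2.2) follows.

*The gradient of $T$.* We use Lemma 2.1 again, with a new $\epsilon$. The product formula reads
$$\tfrac1m\langle\Pi g,\nabla H_m(X_j)\rangle=I_m(\Pi e_j\otimes e_j^{\otimes(m-1)})+(m-1)|\Pi e_j|^2H_{m-2}(X_j).$$
Therefore $I_m(\tau_n)-\frac1m\langle\Pi g,\nabla I_m(\tau_n)\rangle$ is a sum of two Wick polynomials. The first has degree $m$, and its kernel is $\tau_n$ with $1-\Pi$ applied in one coordinate. The second has degree $m-2$ and is absent if $m=1$. Its kernel is a multiple of the contraction of $\tau_n$ with $\Pi$, an operation of norm at most $\sqrt d$. As above, for $q\ge8$,
$$\mathcal E:=\max_n\big|I_m(\tau_n)-\tfrac1m\langle\Pi g,\nabla I_m(\tau_n)\rangle\big|\quad\text{satisfies}\quad\|\mathcal E\|_q\le Cq^{m/2}\big(\epsilon^{1/2}+\sqrt d/q\big).$$

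At a point where $T$ is differentiable, choose a linear functional $\ell\le\Psi_*$ with $\ell(Z_{m,N})=T$ at that point. The function $T-\ell(Z_{m,N})$ has a minimum there, so the two gradients agree. Thus, almost surely,
$$T\le|\Pi g|\,|\nabla T|+C\mathcal E.$$
Put $M=M_0+1$, take $\epsilon$ small, and apply Markov's inequality with $q=3Mp$. We obtain an event $\mathcal G$ with $P(\mathcal G^c)\le e^{-2Mp}$ on which $T\le Cy$, $|\Pi g|\le C\sqrt p$, and the term $C\mathcal E$ above is at most $y/4$. In particular,
$$|\nabla T|^2\ge cy^2/p\quad\text{on }\mathcal G\cap\{T\ge y/2\}.\tag{2.4}$$

*Integration by parts.* This step is in the spirit of the density formula of Nourdin and Viens (2009). The Ornstein–Uhlenbeck semigroup satisfies $P_tT\ge\Psi_*(P_tZ_{m,N})=e^{-mt}T$. Hence
$$t^{-1}E[\varphi_z(T)(T-P_tT)]\le mE[\varphi_z(T)T].$$
Both $T$ and $\varphi_z(T)$ lie in the Gaussian Sobolev space, so letting $t\to0$ gives
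$$E[\varphi_z'(T)|\nabla T|^2]\le mE[\varphi_z(T)T]\le Cy\,\omega(z)+Ce^{-Mp}.$$
We have $\varphi_z'\le Kp/y$ everywhere, and $\varphi_z'\le(Kp/y)e^{-Mp}$ below $y/2$. With (2.4), this yields
$$-\omega'(z)=E\varphi_z'(T)\le C(p/y)\big(\omega(z)+Ke^{-Mp}\big),$$
where $C$ does not depend on $K$. Since $\omega(z)\ge e^{-M_0p}$ and $p\to\infty$, (2.3) follows. $\square$

PROOF OF THEOREM 1.2. By (1.4), $\eta_N(p)\to0$. Fix $K$ as in Lemma 2.2. Let $T'$ be $T$, $\Psi(R_N)$ or, under (1.3), $\Psi(R)$. Apply Theorem 1.1 to
$$\Phi=\max\{-M_0-1,\ \min(0,K(\Psi-z/y))\}.$$
The lower truncation changes the expectations by at most $e^{-(M_0+1)p}=o(\omega(z))$. Thus $E\varphi_z(T')/\omega(z)\to1$, uniformly in $z\in[y,2y]$.

With $y'=y+y/(p\sqrt K)$ we have
$$\varphi_{y'}-e^{-\sqrt K}\varphi_y\le1_{(y,\infty)}\le\varphi_y.$$
By (2.3), all limit points of $P(T'>y)/\omega(y)$ therefore lie in $[e^{-C_0/\sqrt K}-e^{-\sqrt K},\,1]$. Take quotients for the different choices of $T'$ and let $K\to\infty$. $\square$

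## 3. The uniform reduction principle under a change of measure

For a bounded random variable $V$, define $dQ=e^VdP/Ee^V$, and write $\|\cdot\|_{q,Q}$ for the norm of $L^q(Q)$. If $|V|\le\Lambda p$, then $dQ/dP\le e^{2\Lambda p}$, and so
$$\|Y\|_{q,Q}\le e^{2\Lambda}\|Y\|_{\max(p,q)}.\tag{3.1}$$

**THEOREM 3.1.** *Assume (1.1), $mD<1$, $p\ge1$ and $\eta_N(p)\le\Lambda$. Let $V$ be a function of the path $Z_{m,N}$, with $|V|\le\Lambda p$ and with Lipschitz constant at most $\Lambda p^{1-m/2}$ for the sup-norm. Then, for large $N$ and $1\le q\le\Lambda p$,*
$$p^{1-m/2}\,\big\|\,\|R_N-R_N^0\|\,\big\|_{q,Q}\le C\sqrt q\,\eta_N(p).$$
*The constants depend only on $\Lambda$, $m$ and the covariances.*

We may multiply $q$ and $p$ by constants at the cost of enlarging $\Lambda$. So we assume that $|V|\le p$ and $q_0\le q\le p$, where $q_0=q_0(m,D)$ is large. Put
$$\psi=\theta^{k/2}+\sqrt{qv_k}\quad(m\le2),\qquad\psi=\theta^{k/2}+\sqrt{pv_k}\quad(m\ge3).$$
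Since $p^{1-m/2}r^{-m/2}\psi\le\sqrt q\,\eta_N(p)$, it suffices to bound the $L^q(Q)$ norm of $N^{-1}d_N\|R_N-R_N^0\|$ by $C\psi$.

We fix three exponents. Let $s=5\max\{1,1/(4-4D)\}$ and $s_0=9s/10$. The hypothesis gives $p\le Cr^{-1/3}$. If $m=1$, it also gives $p\le CNr$, because $v_2\ge1/N$. Using the first bound when $D\le3/4$ and the second when $D>3/4$, we get
$$rp^{s/2}\le N^{-\kappa}.\tag{3.2}$$
Moreover $1/s_0<\min(1/4,1-D)\le1-kD/2$. So we can choose $\beta$ with
$$2m<\beta<2/D,\qquad k/\beta+1/s_0\le1.$$
Note that
$$[r(\cdot-j)]_{\beta/2}\le Cr\quad\text{for every }j\le N.\tag{3.3}$$

**LEMMA 3.1.** *Let $\mathcal K$ be a Hilbert space, let $h\in\mathcal K\otimes\mathcal H^{\otimes b}$, and put $h_j=\langle h,e_j^{\otimes b}\rangle\in\mathcal K$. Then $[h_\cdot]_{\beta/b}\le Cr^{b/2}|h|$ if $1\le b\le m$, and $[h_\cdot]_2\le v_k^{1/2}|h|$ if $b=k$.*

PROOF. Let $\mathcal K=\mathbb R$ and $z\ge2$. The squared norm of $h\mapsto(h_j)\in\ell^z$ is the norm of the matrix $(r(i-j)^b)$ as a map from $\ell^{z/(z-1)}$ to $\ell^z$. By Young's inequality, this is at most $(Nv_{bz/2})^{2/z}$. Thus $[h_\cdot]_z\le v_{bz/2}^{1/z}|h|$. Take $z=\beta/b$ or $z=2$. For general $\mathcal K$, expand in an orthonormal basis and use the triangle inequality in $\ell^{z/2}$. $\square$

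Let $W$ be a standard Brownian motion in $\mathcal H$, with filtration $(\mathcal F_t)$ and $W_1=g$. Put $B_j=\langle W,e_j\rangle$. Consider sums of the form
$$S=\frac1N\sum_j\int_{0<t_1<\dots<t_n<1}a_j(t_1,\dots,t_n)\,dB_j(t_1)\cdots dB_j(t_n).$$
The kernels are jointly measurable, and $a_j(t_1,\dots,t_n)$ is $\mathcal F_{t_1}$-measurable. We write $|a_j|$ for the random norm of $a_j$ in $L^2$ of the simplex, and we assume that it belongs to $L^p$.

**LEMMA 3.2.** *We have $\|S\|_p\le C\gamma\,\|[a]_{s_0}\|_p$ in the following cases:*

(i) *$n\le m$, with $\gamma=\theta^{n/2}$;*

(ii) *$n=k$, with $\gamma=\theta^{k/2}+\sqrt{pv_k}$;*

(iii) *$n=k$ and, in one fixed position, $B_j$ is replaced by $B_j'=\langle W,e_j'\rangle$ for deterministic vectors $e_j'$, with $\gamma=\theta^{m/2}\sqrt p\max_j|e_j'|$.*

*If $S=\int_0^1\langle\Gamma_t,dW_t\rangle$, the same bound holds for $\sqrt p\,\|(\int_0^1|\Gamma_t|^2dt)^{1/2}\|_p$.*

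PROOF. We decouple the integrators one at a time and then apply a theorem of Latała. For decoupling in general, see de la Peña and Giné (1999). Adamczak and Wolff (2015) use a similar reduction for smooth functions.

For a continuous martingale $M$ starting at $0$ and for $p\ge2$, Carlen and Krée (1991) give
$$\|M_1\|_p\le2\sqrt p\,\|\langle M\rangle_1^{1/2}\|_p.\tag{3.4}$$
Let $W^1,\dots,W^n$ be independent copies of $W$. Let $S_l$ be $S$ with the $i$th integrator driven by $W^i$ for every $i>l$. The kernels are left unchanged, and $S_n=S$.

Integrate in $t_l$ last. This gives
$$S_l=\int\langle\Gamma^l_t,dW_t\rangle,\qquad S_{l-1}=\int\langle\Gamma^l_t,dW^l_t\rangle$$
with the same integrand. It is adapted to $(\mathcal F_t)$ enlarged by the whole paths $W^{l+1},\dots,W^n$. These identities are clear for elementary kernels and extend by isometry. Conditionally on $\Gamma^l$, the variable $S_{l-1}$ is Gaussian, and $\|\xi\|_p\ge c\sqrt p$. Hence
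$$\|S_l\|_p\le2\sqrt p\,\Big\|\Big(\int|\Gamma^l_t|^2dt\Big)^{1/2}\Big\|_p\le C\|S_{l-1}\|_p.$$
It remains to bound $\|S_0\|_p$.

Theorem 1 of Latała (2006) states that, for a tensor $\tau$ of order $n$, independent standard Gaussian vectors $g_1,\dots,g_n$ and $p\ge2$,
$$\|\langle\tau,g_1\otimes\dots\otimes g_n\rangle\|_p\le C_n\sum_{\mathcal P}p^{\#\mathcal P/2}\sup_{|h_A|\le1}\Big\langle\tau,\bigotimes_{A\in\mathcal P}h_A\Big\rangle .$$
Here $\mathcal P$ runs through the partitions of $\{1,\dots,n\}$, and $h_A$ is a tensor in the coordinates belonging to $A$. The constant does not depend on the dimension, so the bound extends to isonormal processes.

Apply it conditionally on $W$, with $\tau=N^{-1}\sum_ja_j\otimes e_j^{\otimes n}$. The scalar product on the right is at most
$$\frac1N\sum_j|a_j|\prod_{A\in\mathcal P}|\langle h_A,e_j^{\otimes\#A}\rangle|.$$
If every block has at most $m$ elements, Hölder's inequality and Lemma 3.1 bound this by $Cr^{n/2}[a]_{s_0}$, and $p^{\#\mathcal P/2}\le p^{n/2}$. The only other possibility is a single block of size $k$, which contributes at most $\sqrt{pv_k}\,[a]_2$. This proves (i) and (ii).

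In case (iii), extract the factor $|e_j'|$ and regard its coordinate as part of the space $\mathcal K$ of Lemma 3.1. There remain $m$ coordinates carrying $e_j$. Each partition therefore contributes at most $Cp^{k/2}r^{m/2}\max_j|e'_j|\,[a]_{s_0}$. $\square$

For a function $f$ with $Ef(\xi)^2<\infty$, let $f^{[n]}$ be $f$ with its Hermite terms of degree less than $n$ removed. Put $u(t,\mu)=Ef(\mu+\sqrt{1-t}\,\xi)$.

**LEMMA 3.3.** *Let $|f|\le1$, $n\ge1$ and $a_j(t)=\partial_\mu^nu(t,B_j(t))$. Then*
$$f^{[n]}(X_j)=\int_{0<t_1<\dots<t_n<1}a_j(t_1)\,dB_j(t_1)\cdots dB_j(t_n).\tag{3.5}$$
*The squared norm of this kernel,*
$$A_j=\int_0^1\frac{(1-t)^{n-1}}{(n-1)!}\,a_j(t)^2\,dt,$$
*satisfies $E(e^{A_j/2}-1)\le Ef(\xi)^2$.*

PROOF. For polynomials $f$, apply Itô's formula successively to the martingales $\partial_\mu^iu(t,B_j(t))$, $0\le i<n$. This gives (3.5). For $t<1$, the derivative $\partial_\mu^nu(t,\mu)$ depends continuously on $f$ in the Gaussian $L^2$ norm. So (3.5) extends by isometry, and $EA_j\le Ef(\xi)^2$.

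Apply this bound, given $\mathcal F_t$, to $f(B_j(t)+\sqrt{1-t}\,\cdot)$. By scaling, the part of $A_j$ that comes from $[t,1]$ has conditional expectation at most $1$. Now write $A_j^i$ as $i!$ times an integral over ordered times, and condition successively. This gives the classical energy inequality $EA_j^i\le i!\,EA_j$. Summing the exponential series finishes the proof. $\square$

In the next two lemmas $|f|\le1$, $n=k$ and $I\subset\{1,\dots,N\}$. We take $a_j$ from Lemma 3.3 for $j\in I$, and $a_j=0$ otherwise. Put
$$\pi=\frac{|I|}NEf(\xi)^2,\qquad\mathcal A=\|[a]_s\|_{2p}.$$

**LEMMA 3.4.** *We have $\mathcal A\le C(\pi^\kappa+N^{-\kappa})$.*

PROOF. The number $\nu=Nv_1\le CNr$ bounds the largest eigenvalue of $(r(i-j))$. If each $\phi_j$ is a bounded functional of the path $B_j$, then
$$E\exp\Big(\nu^{-1}\sum_j\phi_j\Big)\le\prod_j(Ee^{\phi_j})^{1/\nu}.\tag{3.6}$$
This is a Gaussian Hölder inequality of the type studied by Chen, Dafnis and Paouris (2015), and the argument of Neveu (1976) proves it. By martingale representation,
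$$\phi_j-\log Ee^{\phi_j}=\int b_j\,dB_j-\frac12\int b_j^2\,dt.$$
The vector $h=\nu^{-1}\sum b_je_j$ satisfies $|h|^2\le\nu^{-1}\sum b_j^2$. So (3.6) follows from $E\exp(\int\langle h,dW\rangle-\frac12\int|h|^2dt)\le1$.

Take $K=8p\log(1/r)$ and
$$\phi_j=\tfrac14K^{1-s/2}A_j^{s/2}1\{A_j\le K\}.$$
Then $\phi_j\le A_j/4$, and Lemma 3.3 gives, for $j\in I$,
$$Ee^{\phi_j}-1\le E\phi_je^{A_j/4}\le CK^{1-s/2}Ef(\xi)^2.$$
Every nonnegative $Y$ satisfies $\|Y\|_{2p}\le\log Ee^Y+2p$. Hence, by (3.6),
$$\Big\|\frac1N\sum_jA_j^{s/2}1\{A_j\le K\}\Big\|_{2p}\le C(\pi+prK^{s/2-1}).$$
For the remaining part,
$$\|A_j^{s/2}1\{A_j>K\}\|_{2p}\le\|A_j^{s/2}\|_{4p}\,(2e^{-K/2})^{1/(4p)}\le Cp^{s/2}r.$$
Since $\mathcal A^s\le\|N^{-1}\sum_jA_j^{s/2}\|_{2p}$, the lemma follows from (3.2). $\square$

**LEMMA 3.5.** *The sum $S=N^{-1}\sum_{j\in I}f^{[k]}(X_j)$ satisfies $\|S\|_{q,Q}\le C\psi\mathcal A$.*

PROOF. For $m\ge3$, combine (3.1) with Lemma 3.2(ii).

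Let $m\le2$. Then $S=\int\langle\Gamma_t,dW_t\rangle$ with $\Gamma_t=N^{-1}\sum_jM_j(t)e_j$, where $M_j(t)$ is the $m$-fold iterated integral of $a_j$ up to time $t$. The kernel of $M_j(t)$ has squared norm at most $mA_j/(1-t)$.

As a function of $g$, the variable $V$ is bounded and locally Lipschitz, and its gradient has polynomial growth. By the Clark–Ocone formula and Girsanov's theorem,
$$\widetilde W_t=W_t-\int_0^tE_Q[\nabla V\mid\mathcal F_{t'}]\,dt'$$
is a Brownian motion under $Q$. The drift is that of Föllmer (1985). By (3.4), Minkowski's and Jensen's inequalities, and (3.1),
$$\|S\|_{q,Q}\le C\sqrt q\,\Big\|\Big(\int|\Gamma_t|^2dt\Big)^{1/2}\Big\|_p+C\int_0^1\|\langle\Gamma_t,\nabla V\rangle\|_p\,dt.$$
The first term is at most $C\psi\mathcal A$, by the last assertion of Lemma 3.2.

For the second term, define for an interval $I'$
$$w_j(I')=d_N^{-1}\sum_{i\in I'}r(i-j)H_{m-1}(X_i),\qquad\Delta_t(I')=\frac1N\sum_jM_j(t)w_j(I').$$
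The Lipschitz condition on $V$ gives
$$|\langle\Gamma_t,\nabla V\rangle|\le Cp^{1-m/2}\max_n|\Delta_t(\{1,\dots,n\})|.$$
Put $\delta=(|I'|/N)^{1-2m/\beta}$. By (1.6), it suffices to prove
$$p^{1-m/2}\|\Delta_t(I')\|_p\le C\delta\,\theta^{k/2}(1-t)^{-1/2}\mathcal A.\tag{3.7}$$

If $m=1$, the $w_j(I')$ are deterministic. By (3.3) and Hölder's inequality, $|w_j(I')|\le C\delta\sqrt r$. So (3.7) follows from Lemma 3.2(i).

If $m=2$, then $w_j(I')=B_j'(1)$ with $e_j'=d_N^{-1}\sum_{i\in I'}r(i-j)e_i$. By duality, Hölder's inequality, (3.3) and Lemma 3.1,
$$|e_j'|\le C\delta\sqrt r,\qquad|\langle e_j',e_j\rangle|\le C\delta r.$$
Suppress the index $j$. Two applications of Itô's product rule give
$$\begin{aligned}M(t)B'(1)={}&\int_{t_1<t_2<t_3<1}a(t_1)1\{t_2<t\}\,dB\,dB\,dB'+\int_{t_1<t_2<t_3<t}a(t_1)\,dB\,dB'\,dB\\&+\int_{t_1<t_2<t}a(t_1)B'(t_1)\,dB\,dB\\&+\langle e',e\rangle\int_0^t\Big((t-t_1)a(t_1)+\int_0^{t_1}a(t')\,dt'\Big)dB(t_1).\end{aligned}$$
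We average each of the four terms over $j$ and estimate its $L^p$ norm.

The first two kernels have norm at most $A_j^{1/2}$. Lemma 3.2(iii) bounds their contribution by $C\delta\theta^{3/2}\mathcal A$.

The third kernel has norm at most $C(1-t)^{-1/2}A_j^{1/2}B_j^*$, where $B_j^*=\sup_{[0,1]}|B_j'|$. We have $1/s_0=1/s+1/(9s)$, and for $2p\ge9s$,
$$\|[B^*]_{9s}\|_{2p}\le\max_j\|B_j^*\|_{2p}\le C\delta\sqrt\theta.$$
Lemma 3.2(i) and Hölder's inequality give the bound $C\delta\theta^{3/2}(1-t)^{-1/2}\mathcal A$.

By the Cauchy–Schwarz inequality, the fourth kernel has norm at most $C\delta r(1-t)^{-1/2}A_j^{1/2}$. Lemma 3.2(i) gives the bound $C\delta r\sqrt\theta\,(1-t)^{-1/2}\mathcal A$. Since $r\le\theta$, this proves (3.7). $\square$

PROOF OF THEOREM 3.1. We use a two-parameter form of the chaining in Dehling and Taqqu (1989). Put
$$U(z)=F(G(z)-)+P(G(\xi)=G(z),\ \xi\le z).$$
Then $U(\xi)$ is uniform on $[0,1]$, and $\{G(\xi)\le x\}=\{U(\xi)\le F(x)\}$ almost surely. By right-continuity in $x$, it suffices to bound the supremum of $|S(n,w)|$, where
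$$S(n,w)=\frac1N\sum_{j\le n}(1\{U\le w\})^{[k]}(X_j),\qquad n\le N,\ 0\le w\le1.$$

Choose $K$ with $N^2\le2^K<2N^2$. Let $w'\le w\le w''$, where $w'$ and $w''$ are neighbors in $2^{-K}\mathbb Z$. The Hermite terms of degree at most $m$ of $1\{w'<U\le w\}$, evaluated at $X_j$, are bounded by $CN^{-1}(1+|X_j|)^m$. The indicator itself is at most $1\{w'<U\le w''\}$. Hence
$$\sup_{n,w}|S(n,w)|\le3\max_{n,\ w\in2^{-K}\mathbb Z}|S(n,w)|+\frac C{N^2}\sum_j(1+|X_j|)^m.$$
By (3.1), the last term has $L^q(Q)$ norm at most $Cp^{m/2}/N$. This is at most $C\theta^{k/2}$, because $kD<2$.

Every $n\le N$ has the form $[Nt]$ with $t\in2^{-K}\mathbb Z$. A grid value $S([Nt],w)$ is a sum of increments over dyadic rectangles, with at most one rectangle of each size $2^{-i}\times2^{-l}$, $0\le i,l\le K$. There are $2^{i+l}$ rectangles of that size. Lemmas 3.4 and 3.5 apply to each of them with $\pi\le2^{-i-l}+1/N$. The maximum over the grid therefore has $L^q(Q)$ norm at most
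$$C\psi\sum_{i,l\le K}2^{(i+l)/q}\big(2^{-\kappa(i+l)}+N^{-\kappa}\big).$$
This is at most $C\psi$ when $q\ge8/\kappa$. $\square$

## 4. Proof of Theorem 1.1

**LEMMA 4.1.** *Let $M\ge1$ and $0\le Y\le M$. Suppose that $\|Y\|_{q,Q}\le\delta\sqrt q$ for $1\le q\le6M$, where $\delta\le\delta_0$. Then $E_Q(e^Y-1)\le C(\delta_0)\delta$. If also $dQ=e^VdP/Ee^V$ and $|V'-V|\le Y$, then*
$$|\log Ee^{V'}-\log Ee^V|\le C(\delta_0)\delta.$$

PROOF. Expand the exponential. The terms with $q\le6M$ are at most $(\delta\sqrt q)^q/q!$. The others are at most $\delta M^{q-1}/q!\le\delta(e/6)^q$. For the second assertion, use $-E_QY\le\log E_Qe^{V'-V}\le E_Q(e^Y-1)$. $\square$

PROOF OF (a). Put $V(z)=p\Phi(p^{-m/2}J_mz/m!)$ for $z\in D[0,1]$. Since $|J_m|\le m!$, the variable $V(Z_{m,N})$ satisfies the hypotheses of Theorem 3.1. Its distance from $p\Phi(p^{-m/2}R_N)$ is at most
$$Y=\min\{2\Lambda p,\ \Lambda p^{1-m/2}\|R_N-R_N^0\|\}.$$
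Apply Theorem 3.1 with $12\Lambda$ in place of $\Lambda$, and then Lemma 4.1. $\square$

PROOF OF (b). Put $\delta_N=p^{1-m/2}\sqrt N/d_N$. Since $v_k\ge1/N$, we have $\delta_N\le C\eta_N(p)$. We shall show that
$$|\log Ee^{V(Z_{m,N})}-\log Ee^{V(Z_{m,2N})}|\le C\delta_N\tag{4.1}$$
whenever $p\le Cr^{-1/3}$ and $\delta_N\le C$. These conditions persist when $N$ is replaced by $2^iN$ and $p$ is kept fixed. Moreover $\sum_i\delta_{2^iN}\le C\delta_N$, because $mD<1$. Summing (4.1) and using the weak convergence of $Z_{m,2^iN}$ then proves (b).

Consider the two Gaussian vectors
$$X'=\sqrt{r(2N)/r(N)}\,(X_1,X_1,\dots,X_N,X_N),\qquad X''=(X_1,\dots,X_{2N}).$$
For a centered Gaussian vector $X^*\in\mathbb R^{2N}$, put
$$Z[X^*](t)=d_{2N}^{-1}\sum_{j\le2Nt}{:}(X_j^*)^m{:},$$
where the colons denote the Wick power. Then $Z[X'']=Z_{m,2N}$. The process $Z[X']$ differs from $Z_{m,N}$ by at most $d_N^{-1}\max_j|H_m(X_j)|$, and
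$$\big\|\max_j|H_m(X_j)|\big\|_{Cp}\le C(p+\log N)^{m/2}\le C\sqrt N.$$
By (3.1) and Lemma 4.1, we may replace $Z_{m,N}$ by $Z[X']$ in (4.1).

By (1.3), the $(i,j)$ entries of the covariance matrices $\Sigma'$ and $\Sigma''$ of $X'$ and $X''$ differ by at most $C(1+|i-j|)^{-1-D}$. So $\Sigma'-\Sigma''$ has operator norm at most a constant $C_1$. Let $X^*$ be either $X'$ or $X''$. In both cases the law $N(0,\Sigma''+C_1\mathrm{Id})$ can be realized as $X^*+\varepsilon$, where $\varepsilon$ is an independent Gaussian vector whose covariance matrix has norm at most $2C_1$. It thus suffices to compare $Z[X^*+\varepsilon]$ with $Z[X^*]$.

Define $Q$ by $V(Z[X^*])$. Under $Q$, the vector $\varepsilon$ keeps its law and remains independent of $X^*$. We use the Maurey–Pisier inequality [Pisier (1986)]: for a locally Lipschitz function $Y$ of a standard Gaussian vector and $q\ge2$,
$$\|Y-EY\|_q\le C\sqrt q\,\|\,|\nabla Y|\,\|_q.\tag{4.2}$$
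Let $\Xi=1+[X^*]_{2m}+[\varepsilon]_{2m}$, where the averages now run over $2N$ indices. Its mean is bounded. By Lemma 3.1, its Lipschitz constant is at most $C\sqrt r+CN^{-1/(2m)}\le C\sqrt r$. Hence $\|\Xi\|_{Cp}\le C$.

Given $X^*$, the sum
$$Y_I=\sum_{j\in I}\big({:}(X_j^*+\varepsilon_j)^m{:}-{:}(X_j^*)^m{:}\big)$$
has mean zero. Its gradient with respect to the standard Gaussian vector that generates $\varepsilon$ satisfies
$$|\nabla Y_I|^2\le C\sum_{j\in I}(1+|X_j^*|+|\varepsilon_j|)^{2m-2}\le CN(|I|/N)^{1/m}\,\Xi^{2m-2}.$$
Apply (4.2) conditionally on $X^*$, and then (3.1). For $2\le q\le Cp$ this gives
$$\|Y_I\|_{q,Q}\le C\sqrt{qN}\,(|I|/N)^{1/(2m)}.$$
By (1.6), and by monotonicity of the norms for small $q$,
$$\big\|V(Z[X^*+\varepsilon])-V(Z[X^*])\big\|_{q,Q}\le C\delta_N\sqrt q,\qquad1\le q\le12\Lambda p.$$
Lemma 4.1 now yields (4.1). $\square$

## 5. Proof of Theorem 1.3

PROOF OF (a). Write $y=y_N$, $J_q=J_q(x)$ and $f=1\{G\le x\}$. Put
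$$\zeta=s_N^{-1}\sum_jX_j,\qquad\Delta=(J_1s_N)^{-1}\sum_jf^{[2]}(X_j).$$
The event in question is $\{|\zeta+\Delta|>y\}$. The sequence $y\sigma_N$ is bounded, and it tends to $0$ if $b=0$.

Write $X_j=\rho_j\zeta+(1-\rho_j^2)^{1/2}\widetilde X_j$, with $\widetilde X$ independent of $\zeta$. By Karamata's theorem,
$$s_N\sim c_1N\sqrt r,\qquad\max_j|\rho_j|\le C\sqrt r,\qquad\frac1{Nr}\sum_j\rho_j^2\to2c_1K_D.$$
The correlations of $\widetilde X$ are bounded in absolute value by $C(|r(i-j)|+r)$.

Condition on $\zeta=z$ with $|z|\le2y$, and put $f_j=f^{[2]}(\rho_jz+(1-\rho_j^2)^{1/2}\,\cdot)$. Translation and dilation act continuously on $f^{[2]}$, so $f_j\to f^{[2]}$ in the Gaussian $L^2$ norm, uniformly in $j$ and $z$. Taylor expansion of $u(\rho_j^2,\rho_jz)$ and $\partial_\mu u(\rho_j^2,\rho_jz)$ at $(0,0)$ gives
$$Ef_j(\xi)=\tfrac12J_2\rho_j^2z^2+O(r+r^{3/2}|z|^3),\qquad E\xi f_j(\xi)=O(\sqrt r(1+|z|)).$$
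The covariance of $(f_i-f^{[2]})^{[2]}(\widetilde X_i)$ and $(f_j-f^{[2]})^{[2]}(\widetilde X_j)$ is $o(1)$ times the squared correlation of $\widetilde X_i$ and $\widetilde X_j$. Consequently
$$\frac1N\sum_jf^{[2]}(X_j)=\frac{J_2z^2}{2N}\sum_j\rho_j^2+\frac1N\sum_jf^{[2]}(\widetilde X_j)+\text{error},\tag{5.1}$$
where the conditional $L^2$ norm of the error is $O(r(1+|z|)+r^{3/2}|z|^3)+o(\sqrt{v_2})$. After multiplication by $yN/s_N$, this tends to $0$.

If $b=0$, the term $ys_N^{-1}\sum f^{[2]}(\widetilde X_j)$ also tends to $0$ in $L^2$. If $b>0$, then $N^3r^4$ is bounded, so $D\ge3/4$. In that case (5.1), used at $z=\zeta=O_P(1)$, shows that
$$N^{-1/2}\sum_j\big(f^{[2]}(X_j)-f^{[2]}(\widetilde X_j)\big)\to0$$
in probability. The function $f^{[2]}$ has rank at least $2$ and $\sum r(l)^2<\infty$. So by the theorem of Breuer and Major (1983), $N^{-1/2}\sum f^{[2]}(X_j)$ converges in law to $N(0,\varsigma^2)$.

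In both cases, for fixed $w$ and given $\zeta=\pm(y+w/y)$, the variable $y\Delta$ converges in law to
$$\Upsilon\sim N\big(aK_DJ_2/J_1,\ b\varsigma^2/(c_1^2J_1^2)\big).$$
Dominated convergence gives, for fixed $w_0>0$,
$$\frac{P(|\zeta+\Delta|>y,\ |\zeta|\ge y-w_0/y)}{P(|\xi|>y)}\to\frac12\sum_\pm\int_{-w_0}^\infty e^{-w}P(w\pm\Upsilon>0)\,dw.$$
As $w_0\to\infty$, the right side tends to $E\cosh\Upsilon$, which is the asserted limit.

It remains to control smaller values of $|\zeta|$. Let $V(w)=\max\{-y^2,\min(0,2y(w-y))\}$, and define $Q$ by $V(|\zeta|)$. Direct integration gives $Ee^{V(|\zeta|)}\le CP(|\xi|>y)$. Put $Y=|V(|\zeta+\Delta|)-V(|\zeta|)|$. Theorem 3.1 with $p=y^2$ and Lemma 4.1 give $E_Qe^{2Y}\le C$. On the event $\{|\zeta+\Delta|>y,\ |\zeta|<y-w_0/y\}$ we have $Y=-V(|\zeta|)\ge2w_0$. Its probability is therefore at most
$$Ee^{V(|\zeta|)}\,E_Q[e^Y;\,Y\ge2w_0]\le Ce^{-2w_0}P(|\xi|>y).$$
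Let $w_0\to\infty$. Finally, each sum $\sum_lr(l)^q$ is nonnegative, so $\varsigma^2>0$ when $J_2\ne0$. $\square$

PROOF OF (b). Put $y=ar^{-m/6}$, $p=y^{2/m}$ and $Z=Z_{m,N}(1)$. Then $p\sqrt\theta$ is a positive constant and $\eta_N(p)$ is bounded.

The functions $J_m$ and $J_k$ are linearly independent. So some combination $f=\alpha_11\{G\le x_1\}+\alpha_21\{G\le x_2\}$ satisfies $f-Ef(\xi)=f^{[k]}=H_k+f^{[k+1]}$. Choose $x_0$ with $J_m(x_0)\ne0$, and define
$$\Psi_0(z)=m!\,\Big|\frac{z(x_0,1)}{J_m(x_0)}\Big|,\qquad\Theta(z)=\sup_t|\alpha_1z(x_1,t)+\alpha_2z(x_2,t)|,\qquad\Psi_1=\Psi_0+\Theta.$$
Then $\Psi_0(R_N^0)=\Psi_1(R_N^0)=|Z|$.

Let $\varphi$ be smooth, even and nondecreasing on $[0,\infty)$, with $\varphi=0$ on $[0,1]$ and $\varphi=M_0+1$ on $[2,\infty)$. Here $M_0$ is the constant in (2.2) for $T=|Z|$. Define $Q$ by $V=p\varphi(Z/y)$. Then $Ee^V\ge e^p$, so $Q(|Z|\le y)\to0$.

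*An integration by parts formula.* Let $\partial_j$ denote differentiation with respect to $g$ in the direction $e_j$. Call a smooth random variable $Y$ *tame* if, for all fixed $b\ge0$ and $q\ge1$,
$$\|\partial_{j_1}\cdots\partial_{j_b}Y\|_{q,Q}=O((r/p)^{b/2})$$
uniformly in the indices. Products and averages of tame variables are tame.

For $b\le m$, the derivative $\partial_{j_1}\cdots\partial_{j_b}Z$ is a Wick polynomial of degree $m-b$. Its kernel is a constant multiple of
$$d_N^{-1}\sum_ir(i-j_1)\cdots r(i-j_b)\,e_i^{\otimes(m-b)}.$$
By duality, Hölder's inequality, (3.3) and Lemma 3.1, this kernel has norm at most $Cr^{b/2}$. Hypercontractivity and (3.1) show that $Z/y$ is tame. Hence so are $\varphi(Z/y)$ and
$$h_j=\theta^{-1/2}\partial_jV=\varphi'(Z/y)\sqrt{p/r}\;\partial_jZ/y.$$
For tame $Y$ and fixed $n$, Leibniz's rule gives, in $L^1(Q)$,
$$e^{-V}\partial_j^n(Ye^V)=\theta^{n/2}\big(Yh_j^n+O(1/p)\big).$$
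Gaussian integration by parts therefore yields
$$E_Q[YH_n(X_j)]=\theta^{n/2}\big(E_Q[Yh_j^n]+o(1)\big).\tag{5.2}$$
Next use (3.5) with $n=k+1$, and apply the duality between Itô integrals and derivatives $k+1$ times:
$$E[Ye^Vf^{[k+1]}(X_j)]=\int_0^1\frac{(1-t)^k}{k!}\,E\big[a_j(t)\,\partial_j^{k+1}(Ye^V)\big]\,dt.$$
Since $f$ is bounded, $|a_j(t)|\le C(1-t)^{-(k+1)/2}$. So $E_Q[Yf^{[k+1]}(X_j)]=O(\theta^{(k+1)/2})$, and
$$E_Q[Yf^{[k]}(X_j)]=\theta^{k/2}\big(E_Q[Yh_j^k]+o(1)\big).\tag{5.3}$$

*A lower bound under $Q$.* Take $n=m$ and $Y=Z/y$ in (5.2), and average over $j$. This gives
$$\frac1N\sum_jE_Q[(Z/y)h_j^m]=c_mE_Q(Z/y)^2+o(1)\ge c.$$
By Hölder's inequality, $N^{-1}\sum_jE_Qh_j^{2k}\ge c$.

Let $\bar h_j$ be the average of the $h_i$ over the block of Lemma 2.1 that contains $j$. By (3.1) and hypercontractivity,
$$\|h_j-\bar h_j\|_{2,Q}\le Cr^{-1/2}|\langle\tau_N,e_j-\bar e_j\rangle|.$$
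The mean square over $j$ of the right side is at most $C/(Nr)$ times the operator norm of the Gram matrix of the $e_j-\bar e_j$. That norm is at most the Hilbert–Schmidt norm. Since $m\ge2$, Lemma 2.1 shows that the mean square is arbitrarily small for large $d$. We can thus fix $d$ with $N^{-1}\sum_jE_Q[h_j^k\bar h_j^k]\ge c$. By (5.3),
$$\frac1N\sum_jE_Q[\bar h_j^kf^{[k]}(X_j)]\ge c\,\theta^{k/2}.$$

The factor $\bar h_j^k$ is constant on each block, and it is $\varphi'(Z/y)$ times a tame variable. Each block sum of the $f^{[k]}(X_j)$ is at most $2d_N\Theta(R_N)$ in absolute value. By the Cauchy–Schwarz inequality, the variable
$$\Upsilon=(p/y)\,|\varphi'(Z/y)|\,\Theta(R_N)$$
satisfies $\|\Upsilon\|_{2,Q}\ge cp\sqrt\theta\ge c$. By Theorem 3.1, $(p/y)\|R_N-R_N^0\|$ is bounded in $L^4(Q)$. So $\Upsilon$ is bounded in $L^4(Q)$ as well, and the Paley–Zygmund inequality gives $Q(\Upsilon\ge c)\ge c$.

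*Conclusion.* Put $V_i=p\varphi(\Psi_i(R_N)/y)$, so that $V_1\ge V_0$. By the bound just quoted and Taylor's formula, $V_0-V$ is bounded in $Q$-probability, and $V_1-V_0-\Upsilon\to0$ in $Q$-probability. Hence, for large $N$,
$$Ee^{V_1}-Ee^{V_0}\ge c\,Ee^V.$$
Every nonnegative variable $T'$ satisfies
$$Ee^{p\varphi(T'/y)}=1+\int_1^2P(T'>wy)\,d\big(e^{p\varphi(w)}\big).$$
It follows that some $w_N\in[1,2]$ satisfies
$$P(\Psi_1(R_N)>w_Ny)-P(\Psi_0(R_N)>w_Ny)\ge c\,P(|Z|>w_Ny).$$
Take $y_N=w_Ny$. $\square$

## REFERENCES

ADAMCZAK, R. and WOLFF, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* **162** 531–586.

BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

BREUER, P. and MAJOR, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. *J. Multivariate Anal.* **13** 425–441.

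BUCHSTEINER, J. (2015). Weak convergence of the weighted sequential empirical process of some long-range dependent data. *Statist. Probab. Lett.* **96** 170–179.

BUCHSTEINER, J. (2018). The function-indexed sequential empirical process under long-range dependence. *Bernoulli* **24** 2154–2175.

CARLEN, E. and KRÉE, P. (1991). $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.* **19** 354–368.

CHEN, W.-K., DAFNIS, N. and PAOURIS, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* **280** 643–689.

CRAMÉR, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* **736** 5–23.

DEHLING, H. and TAQQU, M. S. (1989). The empirical process of some long-range dependent sequences with an application to $U$-statistics. *Ann. Statist.* **17** 1767–1783.

DE LA PEÑA, V. H. and GINÉ, E. (1999). *Decoupling*. Springer, New York.

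DOBRUSHIN, R. L. and MAJOR, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. verw. Gebiete* **50** 27–52.

FÖLLMER, H. (1985). An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Inform. Sci.* **69** 156–163.

HO, H.-C. and HSING, T. (1996). On the asymptotic expansion of the empirical process of long-memory moving averages. *Ann. Statist.* **24** 992–1024.

LATAŁA, R. (2006). Estimates of moments and tails of Gaussian chaoses. *Ann. Probab.* **34** 2315–2331.

MILESIS, D. and ZHENG, G. (2026). $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer–Major–Donsker principles. arXiv:2610.09404.

NEVEU, J. (1976). Sur l'espérance conditionnelle par rapport à un mouvement brownien. *Ann. Inst. H. Poincaré Sect. B* **12** 105–109.

NOURDIN, I. and VIENS, F. G. (2009). Density formula and concentration inequalities with Malliavin calculus. *Electron. J. Probab.* **14** 2287–2309.

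NUALART, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

PELIGRAD, M., SANG, H., ZHONG, Y. and WU, W. B. (2014). Exact moderate and large deviations for linear processes. *Statist. Sinica* **24** 957–969. arXiv:1111.0537.

PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241.

TAQQU, M. S. (1975). Weak convergence to fractional Brownian motion and to the Rosenblatt process. *Z. Wahrsch. verw. Gebiete* **31** 287–302.

TAQQU, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrsch. verw. Gebiete* **50** 53–83.

WU, W. B. (2003). Empirical processes of long-memory sequences. *Bernoulli* **9** 809–831.
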